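# The Projection Complexity of Monotone Linear Variational Inequalities: Nearly Tight Bounds for Every Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection and contraction (PC) method solves linear variational inequalities whose matrix $M$ is positive semi-definite but not necessarily symmetric. We determine, for every such matrix and up to one logarithmic factor, how many projections the best possible method needs. The method knows $M$, sees a convex subset of the unit ball only through projections, and must reach a gap of at most $\varepsilon$. Other work is not counted. The answer is $\theta=\min_k(k+\omega_k)$, where $\omega_k$ is the secant of the largest angle through which $M+\varepsilon I$ turns a vector once $k$ dimensions have been discarded in the best way. A new deterministic PC method needs $O(\theta\ln(2+\|M\|/\varepsilon))$ projections. Every method, even a randomized one, needs a constant multiple of $\theta$ in the worst case over the set and the constant term. The logarithm cannot be removed in general, but it disappears when $\theta$ obeys a power law in $\varepsilon$.

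## 1. Introduction

Let $M$ be a real $l\times l$ matrix with $y^TMy\ge0$ for all $y$, let $q\in R^l$, and let $\Omega\subset R^l$ be nonempty, closed and convex. We consider the linear variational inequality

$$\text{(LVI)}\qquad u\in\Omega,\qquad (v-u)^T(Mu+q)\ge0\quad\text{for all } v\in\Omega. \tag{1}$$

The PC methods of He [7, 8] solve (1) by projections on $\Omega$ and products with $M$ and $M^T$. In [8] He reports very good results for some difficult matrices, and closes by noting that other examples defeat the method. This raises the question of which matrices are difficult for all projection methods.

The standard bounds describe $M$ by a few numbers. On a set of bounded radius, $O(\|M\|/\varepsilon)$ steps suffice [2, 14], and the symmetric part can be accelerated [3]. For definite matrices, the Douglas–Rachford rate is known in terms of strong monotonicity and cocoercivity [4]. Cutting-plane methods need about $l$ steps times a logarithm [15]. The lower bounds of [13, 16] concern a worst matrix, accessed through products, and do not tell us how difficult a given matrix is.

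Finer structure has also been exploited. Xu [19] combines cutting planes with acceleration for problems with few constraints, at the product of the two costs. Gladin [5] adapts a cutting-plane method to the dimension revealed by the gradients. Karmarkar, O'Carroll and Sidford [9] use the decay of singular values to save matrix-vector products, but do not count projections.

In this paper we answer the question for each matrix separately. Suppose that $\Omega$ lies in the unit ball; a radius $R$ only replaces $\varepsilon$ by $\varepsilon/R^2$. A *method* knows $M$, $q$ and $\varepsilon>0$. It may compute freely, but it learns about $\Omega$ only by projecting points of its choice. It must return $u\in\Omega$ with

$$\operatorname{gap}_M(u):=\sup_{v\in\Omega}\,(u-v)^T(Mv+q)\le\varepsilon .$$

Let $N(M,\varepsilon)$ be the least number of projections with which a deterministic method does this for all $\Omega$ and $q$. Define $N_r(M,\varepsilon)$ in the same way for randomized methods that succeed on each instance with probability at least $2/3$.

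For a positive definite $A$, not necessarily symmetric, put

$$\omega_k(A)=\min_{\operatorname{codim}V\le k}\ \max_{0\ne y\in V}\frac{\|y\|\,\|Ay\|}{y^TAy},\qquad \theta(A)=\min_{k\ge0}\{k+\omega_k(A)\}, \tag{2}$$

with $\omega_k=0$ for $k\ge l$. Thus $1\le\theta(A)\le l$, and $1/\omega_0$ is Gustafson's first antieigenvalue [6].

We prove that $N$ and $N_r$ both equal $\theta(M+\varepsilon I)$ up to absolute constants and one logarithmic factor. The lower bounds use only sections of balls by subspaces. Hence, for every $M$, general convex sets are at most logarithmically harder than these sections. The lower bounds do not apply to a set known in advance, such as the orthant.

Section 2 collects the tools and Section 3 states the algorithm. Section 4 contains the main theorem and proves the upper bounds, and Section 5 proves the lower bounds. Section 6 treats examples, including the test matrices of [8], and Section 7 concludes.

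We write $P_\Omega$ for the Euclidean projection, $\|\cdot\|$ for the Euclidean or spectral norm, $\|y\|_G=(y^TGy)^{1/2}$ and $\ln_+t=\max\{0,\ln t\}$. All constants in $O(\cdot)$ and $\asymp$ are absolute.

## 2. Theoretical Background

Let $A$ be positive definite and $\beta>0$, and set

$$G=\tfrac12(A+A^T),\qquad H=\beta^{-1}(\beta I+A)^T(\beta I+A).$$

We denote by $u^*$ the unique solution of (1) with $A$ in place of $M$. The first lemma is the basic inequality of the PC methods [7, 2]. It is essential for us that it holds for every $\beta$.

**Lemma 1.** *Let $u=P_\Omega[x-\beta^{-1}(Ax+q)]$ and $e=x-u\ne0$, and put*

$$\eta=\sqrt\beta\,\|e\|,\qquad h=(\beta I+A^T)e/\eta. \tag{3}$$

*Then $\|h\|_{H^{-1}}=1$, and for all $v\in\Omega$,*

$$(x-v)^Th\ \ge\ \eta^{-1}(u-v)^T(Av+q)+\eta+\eta^{-1}\|x-v\|_G^2. \tag{4}$$

*Proof.* The first claim follows from the definition of $H$. The projection property gives $(u-v)^T(\beta e-Ax-q)\ge0$. With $y=x-v$, this yields

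$$(u-v)^T(Av+q)\le(y-e)^T(\beta e-Ay)=\eta\, y^Th-\eta^2-\|y\|_G^2.\qquad\square$$

Let $a_1\ge\dots\ge a_l$ and $b_1\ge\dots\ge b_l$ be the eigenvalues of $G^{-1}$ and $G^{-1}A^TA$, and put $a_{l+1}=b_{l+1}=0$. These numbers determine $\theta(A)$ within a factor of two.

**Lemma 2.** *For $0\le k\le l$, we have $\omega_{2k}(A)\le\sqrt{a_{k+1}b_{k+1}}\le2\omega_k(A)$.*

*Proof.* There is a subspace of codimension at most $2k$ on which

$$\|y\|^2\le a_{k+1}\|y\|_G^2,\qquad \|Ay\|^2\le b_{k+1}\|y\|_G^2. \tag{5}$$

This gives the left inequality.

For the right one, let $k<l$ and let $V$ attain the minimum in (2). Let $p$ and $p'$ maximize $\|y\|^2$ and $\|Ay\|^2$ over $\{y\in V:\|y\|_G=1\}$. By the Courant–Fischer theorem, the maxima $a,b$ satisfy $a\ge a_{k+1}$ and $b\ge b_{k+1}$. Diagonalizing each form relative to $G$ shows that, on $V$,

$$\|y\|^2\ge a(y^TGp)^2,\qquad \|Ay\|^2\ge b(y^TGp')^2 .$$

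We may assume $s=p^TGp'\ge0$. Then $y=p+p'$ has $\|y\|\|Ay\|\ge\sqrt{ab}\,(1+s)^2$ and $y^TAy=2(1+s)$. $\square$

For a unit vector $y$ and $A=M+tI$, the squared quotient in (2) equals

$$1+\frac{\|My-(y^TMy)y\|^2}{(y^TMy+t)^2}.$$

Hence, for $0<t\le t'$,

$$\omega_k(M+t'I)\le\omega_k(M+tI)\le(t'/t)\,\omega_k(M+t'I), \tag{6}$$

and the same inequalities hold for $\theta$.

For $w\ge1$, let $k(w)$ be the number of eigenvalues $\lambda_i$ of $G^{-1}H$ that exceed $w$, and put $E(w)=\sum_i\ln_+(\lambda_i/w)$. The next lemma selects $\beta$.

**Lemma 3.** *Let $A=M+\mu I$ with $\mu>0$, and let $J\ge0$ be an integer with $4^{J+1}\mu\ge\|M\|$. Put $\theta_j=\theta(M+4^j\mu I)$ and $w=16\theta_0$. Then there is a $\beta>0$ for which*

$$k(w)\le2\theta_0,\qquad E(w)\le6\sum_{j=0}^J\theta_j .$$

*Proof.* Put $k_j=\lfloor\theta_j\rfloor$ for $j\le J$ and $k_{J+1}=0$. By (6), this sequence is nonincreasing. We have $\omega_{k_j}(M+4^j\mu I)\le\theta_j$ for $j\le J$, and $\omega_0(M+4^{J+1}\mu I)\le2$. Therefore (6) and Lemma 2 give

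$$a_{k_j+1}b_{k_j+1}\le16^{j+1}\theta_0^2,\qquad 0\le j\le J+1.$$

Let $a=\max_j16^{-j}a_{k_j+1}$ and $b=\max_j16^{-j}b_{k_j+1}$; both are positive. If $j$ is the larger of the two maximizing indices, then

$$ab\le16^{-j}a_{k_j+1}b_{k_j+1}\le16\theta_0^2 .$$

Take $\beta=\sqrt{b/a}$. By (5), on a subspace of codimension at most $2k_j$,

$$y^THy\le4\cdot16^j\sqrt{ab}\,\|y\|_G^2\le16^jw\|y\|_G^2 .$$

So at most $2k_j$ of the $\lambda_i$ exceed $16^jw$, and none exceeds $16^{J+1}w$. Both claims follow, since $2\ln16<6$. $\square$

We identify a pair $(x,\Sigma)$, where $\Sigma$ is symmetric positive definite, with the ellipsoid $\{v:\|v-x\|_{\Sigma^{-1}}\le1\}$. It lies in the half-space $\{v:g^Tv\le b\}$ exactly when $\|g\|_\Sigma\le b-g^Tx$. For a point $z$ and $\rho>0$, define

$$\Psi_{z,\rho}(x,\Sigma)=\rho^{-2}\{\|x-z\|_G^2+\operatorname{tr}(G\Sigma)\}-\ln\det(\rho^{-2}G\Sigma)-l. \tag{7}$$

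With $\psi(\tau)=\tau-1-\ln\tau\ge0$, this equals $\rho^{-2}\|x-z\|_G^2+\sum_i\psi(\tau_i)$, where the $\tau_i$ are the eigenvalues of $\rho^{-2}G\Sigma$. The following lemma adapts the volume inequality for inscribed ellipsoids [17, 10] to (7).

**Lemma 4.** *Suppose that $(x,\Sigma)$ and $(x',\Sigma')$ lie in a polyhedron $K$, and that $x$ is not an interior point of $(x',\Sigma')$. Then $K$ contains an ellipsoid $(x'',\Sigma'')$ with*

$$\Psi_{z,\rho}(x'',\Sigma'')\le\tfrac12\{\Psi_{z,\rho}(x,\Sigma)+\Psi_{z,\rho}(x',\Sigma')\}-\ln\tfrac98 .$$

*Proof.* After a linear change of variables, $G=I$. Write $\Sigma=BB^T$, $\Sigma'=BD^2B^T$ and $x'-x=B\xi$, with $D$ positive diagonal. By assumption, $\|D^{-1}\xi\|\ge1$. Put $x''=(x+x')/2$.

Consider an inequality of $K$ with normal $g$ and slacks $s,s'$ at $x,x'$. The vector $p=B^Tg$ satisfies

$$\|p\|\le s,\qquad\|Dp\|\le s',\qquad|p^T\xi|=|s-s'|.$$

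Suppose first that some $D_{ii}\le1/2$. Take $\Sigma''=\frac14B(I+D)^2B^T$. Then $\|g\|_{\Sigma''}\le(s+s')/2$ and $\Sigma''\preceq(\Sigma+\Sigma')/2$. The log-determinant of $\Sigma''$ exceeds the mean of the other two by

$$\sum_i\ln\frac{(1+D_{ii})^2}{4D_{ii}}\ge\ln\frac98 .$$

Convexity of $\|x-z\|^2$ completes this case.

Otherwise take $\Sigma''=B(D+\frac14\xi\xi^T)B^T$. Then

$$\|g\|_{\Sigma''}^2\le ss'+\tfrac14(s-s')^2=\tfrac14(s+s')^2 .$$

The trace exceeds the mean of the two traces by at most $\frac14\|x-x'\|^2$, while $\|x''-z\|^2$ falls below the corresponding mean by exactly this amount. The gain in the log-determinant is $\ln(1+\frac14\xi^TD^{-1}\xi)$. It is at least $\ln\frac98$, because $\xi^TD^{-1}\xi\ge\frac12\|D^{-1}\xi\|^2$. $\square$

## 3. The New Algorithm and its Relation to the PC Method

The algorithm solves (1) with the positive definite matrix $A$. The set $\Omega$ need not be bounded here.

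**PC Algorithm with retained cuts**

*Step 0.* Choose $\beta>0$, $w\ge1$, an integer $n\ge1$, a point $z$ and $r>0$ with $\|z-u^*\|_G\le r$. Set $t:=0$.

*Step 1.* Go to Step 2 if there is a point $v$ with

$$\|v-z\|_G\le2r,\qquad (x^s-v)^Th^s\ge r\quad(1\le s\le t). \tag{8}$$

Otherwise choose weights $\lambda_s\ge0$ with sum one such that

$$\Lambda(v):=\sum_{s\le t}\lambda_s(x^s-v)^Th^s\le r\qquad\text{whenever }\|v-z\|_G\le2r. \tag{9}$$

Perform the *contraction*

$$z:=\sum_s\lambda_sx^s,\qquad \bar u:=\frac{\sum_s\lambda_s\eta_s^{-1}u^s}{\sum_s\lambda_s\eta_s^{-1}},\qquad r:=r/2.$$

Stop if this was the $n$-th contraction. Otherwise repeat Step 1.

*Step 2.* Put $\rho^2=r^2/(4w)$. Among the ellipsoids contained in

$$K_t=\{v:(x^s-v)^Th^s\ge0,\ 1\le s\le t\},$$

choose one, $(x,\Sigma)$, at which $\Psi_{z,\rho}$ is within $1/30$ of its infimum.

*Step 3.* Set $t:=t+1$, $x^t:=x$ and $u^t:=P_\Omega[x-\beta^{-1}(Ax+q)]$. If $u^t=x^t$, stop with $z=\bar u=x^t$. Otherwise calculate $\eta_t$ and $h^t$ from (3) and go to Step 1.

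The weights in (9) exist by the minimax theorem. They form an accuracy certificate in the sense of [15].

For $\beta=1$ and $A=M$, the vector $\eta h$ is $(I+M^T)e$, whose length fixes the step size in [8]. That method uses the information from a projection once. We keep every resulting half-space, and we do not clear them after a contraction. This is why only one logarithm appears in the bound.

**Remark.** Steps 1 and 2 do not involve $\Omega$. If $M$ is skew-symmetric and $A=M+\mu I$, then $G=\mu I$. Once the parameters are fixed, $M$ then enters only through one product with $M$ and one with $M^T$ per projection.

## 4. Convergence Results

Our main theorem is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $M$ be positive semi-definite, $\varepsilon>0$ and $\theta=\theta(M+\varepsilon I)$. Then, in the model of Section 1,*

$$c\,\theta\ \le\ N_r(M,\varepsilon)\ \le\ N(M,\varepsilon)\ \le\ C\,\theta\,\ln(2+\|M\|/\varepsilon). \tag{10}$$

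*If $J$ is the least nonnegative integer with $4^J\varepsilon\ge\|M\|$, then also*

$$\frac{\theta}{12}-2\ \le\ N(M,\varepsilon)\ \le\ C\sum_{j=0}^J(j+1)\,\theta(M+4^j\varepsilon I). \tag{11}$$

In particular, suppose that $\theta(M+4^j\varepsilon I)\le C'\tau^j\theta$ for $0\le j\le J$, with $0<\tau<1$. Then $N$ and $N_r$ have the exact order $\theta$, with constants depending only on $C'$ and $\tau$.

The upper bounds rest on the next result.

**Theorem 2.** *Let $A$ be positive definite, and let $r_0$ be the radius in Step 0. The algorithm stops after at most*

$$5\{(33w+4k(w))\,n+E(w)\}$$

*projections. Its output satisfies*

$$\|z-u^*\|_G\le2^{-n}r_0,\qquad \bar u\in\Omega,\qquad \operatorname{gap}_A(\bar u)\le4^{1-n}r_0^2 .$$

*Proof.* A stop in Step 3 returns $u^*$, whose gap is zero.

*The contractions.* Suppose that $\|z-u^*\|_G\le r$ before a contraction, and let $z'$ be the new center. By (4),

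$$(x^s-u^*)^Th^s\ge2\|x^s-u^*\|_G .$$

Hence (9) gives $2\|z'-u^*\|_G\le\Lambda(u^*)\le r$, and the distance bound follows by induction.

The affine function $\Lambda$ is nonnegative at $u^*$ and at most $r$ on the $G$-ball of radius $r$ about $u^*$. So it is 1-Lipschitz in the $G$-norm, and

$$\Lambda(v)\le r+\|v-u^*\|_G\le\tfrac32r+\|v-z'\|_G\qquad\text{for all }v .$$

Put $\alpha=\sum_s\lambda_s/\eta_s$, so that $\sum_s\lambda_s\eta_s\ge1/\alpha$. We use $\eta+d^2/\eta\ge\frac34\eta+d$ in (4) and sum with the weights $\lambda_s$. For $v\in\Omega$ this gives

$$\Lambda(v)\ge\alpha(\bar u-v)^T(Av+q)+\frac3{4\alpha}+\|v-z'\|_G .$$

Consequently

$$\operatorname{gap}_A(\bar u)\le\frac{3r}{2\alpha}-\frac3{4\alpha^2}\le r^2 .$$

Before the last contraction $r=2^{1-n}r_0$. Also $\bar u\in\Omega$ by convexity.

*The number of projections.* Change variables so that $G=I$, and write $k=k(w)$, $E=E(w)$. Let $\Psi_t\ge0$ be the infimum in Step 2 just before the $t$-th projection. Let $z,r,\rho$ be the parameters at that time, and let $v$ be the point found in (8). By *truncating* an ellipsoid we mean replacing each eigenvalue of $\Sigma$ above $\rho^2$ by $\rho^2$. This shrinks the ellipsoid.

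Since $\|h^s\|_{H^{-1}}=1$, the ellipsoid $(v,r^2H^{-1})$ lies in $K_{t-1}$. We truncate it and use $\psi(\tau)\le-\ln\tau$ for $\tau\le1$. This gives

$$\Psi_t\le16w+E. \tag{12}$$

Suppose that no contraction occurs between projections $t$ and $t+1$. No ellipsoid in $K_t$ has $x^t$ as an interior point. Lemma 4, applied in $K_{t-1}$, therefore gives

$$\Psi_t\le\tfrac12\left(\Psi_t+\tfrac1{30}+\Psi_{t+1}\right)-\ln\tfrac98,$$

and hence

$$\Psi_{t+1}\ge\Psi_t+\tfrac15. \tag{13}$$

Suppose instead that $j\ge1$ contractions occur, leading to $z'$ and $\rho'=2^{-j}\rho$. Both centers are within $r$ of $u^*$, so $\|z'-z\|\le2r$. For any ellipsoid $(x',\Sigma')$ in $K_t$, put

$$x''=\tfrac12(x'+v),\qquad \Sigma''=\tfrac14(\Sigma'+r^2H^{-1}).$$

This ellipsoid lies in $K_{t-1}$, because $\|h^s\|_{\Sigma''}\le\frac12(\|h^s\|_{\Sigma'}+r)$. Its center satisfies $\|x''-z\|\le\frac12\|x'-z'\|+2r$, whence

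$$\|x''-z\|^2/\rho^2\le\|x'-z'\|^2/\rho'^2+32w .$$

Since $\Sigma''\succeq\rho^2wH^{-1}$, at most $k$ eigenvalues of $\Sigma''$ lie below $\rho^2$. Only these contribute to $\Psi_{z,\rho}$ after truncation. Let $\tau_i$ be the $i$-th smallest eigenvalue of $\Sigma'/\rho'^2$. The $i$-th smallest eigenvalue of $\Sigma''/\rho^2$ is at least $4^{-j-1}\tau_i$, so its contribution is at most

$$\ln_+(1/\tau_i)+(j+1)\ln4\le\psi(\tau_i)+4j .$$

Taking the infimum over $(x',\Sigma')$, we obtain

$$\Psi_t\le\Psi_{t+1}+32w+4kj. \tag{14}$$

By (13) and (14), we have $\Psi_{t+1}\ge\Psi_t+\frac15-(33w+4k)j$ for every $j\ge0$. At most $n-1$ contractions precede any projection. Summing and using (12), we get

$$\tfrac15(t-1)\le16w+E+(33w+4k)(n-1),$$

which implies the stated bound. $\square$

*Proof of the upper bounds in Theorem 1.* Put

$$\mu=\varepsilon/4,\qquad\mu_j=4^j\mu,\qquad A_j=M+\mu_jI,\qquad\theta_j=\theta(A_j).$$

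Then $4^{J+1}\mu\ge\|M\|$, and $\theta_j\le4\theta(M+4^j\varepsilon I)$ by (6). Since $\Omega$ lies in the unit ball,

$$\operatorname{gap}_M(u)\le\operatorname{gap}_{A_0}(u)+2\mu\qquad(u\in\Omega).$$

It therefore suffices to reach $\operatorname{gap}_{A_0}\le2\mu$.

For (10), run the algorithm on $A_0$ with the parameters of Lemma 3 and with $z=0$, $r_0^2=2\cdot4^{J+1}\mu\ge\|A_0\|$ and $n=J+2$. By Theorem 2, it reaches this gap with $O((J+1)\theta_0)$ projections.

For (11), run it on $A_J,A_{J-1},\dots,A_0$ in turn. For $A_j$, use Lemma 3 with $(\mu_j,J-j)$ in place of $(\mu,J)$, and take $r_0=4\sqrt{\mu_j}$ and $n=3$. Start the first run at $0$, which is allowed because $\|A_J\|\le5\mu_J$. Start each later run at the previous output $z$.

To justify these starts, let $u_j^*$ be the solution for $A_j$ and let $G_j$ be the symmetric part of $A_j$. Adding the two variational inequalities gives

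$$\|u_j^*-u_{j+1}^*\|_{G_j}^2\le3\mu_j(u_j^*-u_{j+1}^*)^Tu_{j+1}^*\le6\mu_j .$$

The previous run ends with $\|z-u_{j+1}^*\|_{G_j}\le\sqrt{\mu_j}$, so $\|z-u_j^*\|_{G_j}\le4\sqrt{\mu_j}$.

The run on $A_j$ costs $O(\sum_{i=j}^J\theta_i)$ projections, and the last run ends with gap at most $\mu$. Summing over $j$ gives (11). $\square$

The result carries over to unbounded sets and to the residual $e(x)=x-P_\Omega[x-(Mx+q)]$ used in [8].

**Corollary.** *Let $M$ be positive semi-definite with $\|M\|\le1$, let $0<\varepsilon\le1/2$ and put $\theta=\theta(M+\varepsilon I)$. Consider all closed convex $\Omega$ and all $q$ for which (1) has a solution of norm at most one. Then $O(\theta\ln(1/\varepsilon))$ projections suffice to find $x$ with $\|e(x)\|\le\varepsilon$, and $c\theta/4-1$ are necessary in the worst case.*

*Proof.* Let $\mu=\varepsilon/4$, and let $u^*$ solve the problem with $M+\mu I$. For every solution $u$ of (1), monotonicity gives $(u-u^*)^Tu^*\ge0$. Hence $\|u^*\|\le1$ and $\|e(u^*)\|\le\mu$. By Theorem 2 and Lemma 3, we reach $\|z-u^*\|\le\mu$ within the stated cost. Since $e$ is 3-Lipschitz, $\|e(z)\|\le\varepsilon$.

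Conversely, let $\Omega$ lie in the unit ball and let $\|e(x)\|\le\varepsilon$. One more projection gives $p=x-e(x)\in\Omega$. For all $v\in\Omega$,

$$(p-v)^T(Mv+q)\le(p-v)^T(Mp+q)\le(p-v)^T(I-M)e(x)\le4\varepsilon .$$

Now apply (10) and (6). $\square$

## 5. Lower Bounds

At least one projection is always needed, since the output must belong to $\Omega$. We may therefore assume $\theta\ge24$.

If $k\le\theta/2$, then $k<l$ and $\omega_k(M+\varepsilon I)\ge\theta/2$. Thus every subspace of codimension at most $\theta/2$ contains a unit vector $y$ with

$$\|My\|\ \ge\ \tfrac\theta2(y^TMy+\varepsilon)-\varepsilon\ \ge\ \tfrac\theta3(y^TMy+\varepsilon). \tag{15}$$

### 5.1. Deterministic methods

We use a resisting oracle, as in [13]. Since the matrix is fixed and known, the hidden chain of vectors must be built into the set.

**Lemma 5.** *Let $m\ge2$, $\sigma>0$ and $0\le\delta<1$. Suppose that every subspace of codimension at most $6(m-1)$ contains a unit vector $y$ with $\|My\|\ge\sigma$ and $y^TMy\le\delta\|My\|$. Then for every deterministic method using $m-2$ projections there are a vector $q$ and a section $\Omega$ of the unit ball by a subspace such that the output either lies outside $\Omega$ or has gap at least*

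$$\frac\sigma{2m}\left(\frac{1-\delta}{1+\delta}\right)^m .$$

*Proof.* We choose vectors $y_1,\dots,y_m$, each a positive multiple of a vector as in the hypothesis. Put

$$\sigma_i=\|My_i\|/\|y_i\|,\qquad y_i^\pm=\tfrac12(y_i\pm My_i/\sigma_i).$$

Then $y_i^+\perp y_i^-$, and

$$y_i=y_i^++y_i^-,\qquad My_i=\sigma_i(y_i^+-y_i^-),\qquad\|y_i^\pm\|^2=\tfrac12(1\pm\delta_i)\|y_i\|^2,$$

where $\delta_i\in[0,\delta]$ is the cosine of the angle between $y_i$ and $My_i$.

Starting from $\phi_0=\sigma/(2m)$, scale $y_i$ so that $\sigma_i\|y_i^+\|^2=\phi_{i-1}$, and define $\phi_i=\sigma_i\|y_i^-\|^2$. It follows that

$$\frac{1-\delta}{1+\delta}\,\phi_{i-1}\le\phi_i\le\phi_{i-1},\qquad\|y_i\|^2\le\frac1m. \tag{16}$$

Choose $y_1$ first and announce $q=-\sigma_1y_1^+$. Let $x^1,\dots,x^{m-2}$ be the queries and $x^{m-1}$ the output. After seeing $x^j$, choose $y_{j+1}$ so that both $y_{j+1}$ and $My_{j+1}$ are orthogonal to $x^i$, $y_i$ and $My_i$ for all $i\le j$. These are at most $6j$ linear conditions.

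The vectors

$$f_0=y_1^+,\qquad f_i=y_i^-+y_{i+1}^+\quad(1\le i<m),\qquad f_m=y_m^-$$

are mutually orthogonal. Let $\Omega$ be the unit ball of their span. Since $f_i\perp x^j$ for $i>j$, the point $P_\Omega(x^j)$ depends only on $f_0,\dots,f_j$. It can therefore be announced as soon as $y_{j+1}$ is chosen.

By (16), the point $v=\sum_iy_i=\sum_if_i$ belongs to $\Omega$. The scaling gives

$$f_i^T(Mv+q)=0\quad(i<m),\qquad f_m^T(Mv+q)=-\phi_m .$$

The output $u$ is orthogonal to $f_m$. If it belongs to $\Omega$, then $(u-v)^T(Mv+q)=\phi_m$, and (16) completes the proof. $\square$

By (15), the lemma applies with $m=\lfloor\theta/12\rfloor$, $\sigma=\theta\varepsilon/3$ and $\delta=3/\theta$. The resulting gap exceeds $2\varepsilon(1-2\delta m)\ge\varepsilon$. Hence $N\ge m-1$, which proves the lower bound in (11).

### 5.2. Randomized methods

We show that a successful method can find the determinant of a random orthogonal matrix. We use two published facts.

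* **Tverberg's theorem** [18]. Any $5m$ points of $R^4$ can be divided into $m$ groups whose convex hulls have a common point.
* **Eigenangles** [12, Chapter 3]. Let $m$ be even and let $U$ be Haar distributed on $SO(m)$. Write its eigenvalues as $e^{\pm2i\varphi_j}$ with $0\le\varphi_j\le\pi/2$. The mean density of the angles $\varphi_j$ is $\frac2\pi\big(1+2\sum_{1\le k<m/2}\cos^22k\varphi\big)$, which is at most $m$.

The use of Tverberg's theorem to make compressions equal comes from [11]. Conditioning an invariant ensemble on adaptive queries is the approach of [1].

*A compression of $M$.* Let $m\le\theta/120$ be a positive even integer. Choose unit vectors $y_1,\dots,y_{5m}$ satisfying (15), such that the plane $V_i=\operatorname{span}\{y_i,My_i\}$ is orthogonal to $V_j+MV_j+M^TV_j$ for all $j<i$. This imposes at most $12(i-1)\le\theta/2$ linear conditions on $y_i$.

Let $z_i$ be the normalized component of $My_i$ orthogonal to $y_i$. By (15),

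$$z_i^TMy_i\ge\tfrac\theta4(y_i^TMy_i+\varepsilon).$$

Apply Tverberg's theorem to the $2\times2$ matrices $(y_i,z_i)^TM(y_i,z_i)$. Let $\lambda_i$ be the weights that represent the common point in each group. For each group, form the vectors $\sum\sqrt{\lambda_i}\,y_i$ and $\sum\sqrt{\lambda_i}\,z_i$, and collect them as the columns of two $l\times m$ matrices $Y$ and $Z$. Then $(Y,Z)$ has orthonormal columns, and

$$(Y,Z)^TM(Y,Z)=\begin{pmatrix}\alpha I&\gamma I\\ \sigma I&\eta I\end{pmatrix}.$$

With $\nu=\alpha+\varepsilon$, convexity and semi-definiteness give

$$\sigma\ge\theta\nu/4,\qquad\alpha,\eta\ge0,\qquad(\sigma+\gamma)^2\le4\alpha\eta. \tag{17}$$

*The instances.* Put $r=\sqrt{\varepsilon/\nu}\le1$. Let $U$ be Haar distributed on $O(m)$, and let $g\in R^m$ be an independent centered Gaussian vector with covariance $10^4\varepsilon\nu I$. Define

$$Q=\tfrac12\{Y(I+U)+Z(I-U)\},\qquad\Omega=\{Q\xi:\|\xi\|\le r\},\qquad q=(Y+Z)g .$$

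Then $Q^TQ=I$, $Q^Tq=g$, and

$$\hat M:=Q^TMQ=\tfrac14\{\alpha(2I+U+U^T)+\eta(2I-U-U^T)+(\sigma-\gamma)(U-U^T)\}.$$

This matrix is normal. An eigenvalue $e^{2i\varphi}$ of $U$ gives it the eigenvalue

$$\lambda(\varphi)=\alpha\cos^2\varphi+\eta\sin^2\varphi+i(\sigma-\gamma)\sin\varphi\cos\varphi .$$

The point $P_\Omega(x)$ is determined by $QQ^Tx$. With $a=(Y+Z)^Tx$ and $b=(Y-Z)^Tx$,

$$4QQ^Tx=(Y+Z)(a+U^Tb)+(Y-Z)(Ua+b).$$

So we may answer a query by revealing $Ua$ and $U^Tb$.

Fix $g$ and the random choices of the method. After $n$ queries, $U$ is known on a subspace of dimension at most $2n$. By invariance and induction on the queries, its restriction to the orthogonal complement is conditionally a uniformly distributed isometry onto the complement of the known image. If $2n<m$, the two signs of $\det U$ remain equally likely. Hence, for the output $u$,

$$q^Tu\ \text{ is independent of }\ \det U. \tag{18}$$

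*The case $\det U=-1$.* Since $m$ is even, $U$ fixes a unit vector $\xi$, and $\hat M\xi=\alpha\xi$. If $u\in\Omega$, testing the gap at $v=\pm rQ\xi$ gives

$$\operatorname{gap}_M(u)\ge q^Tu+r|g^T\xi|-2\alpha r^2\ge q^Tu+r|g^T\xi|-2\varepsilon .$$

The variable $rg^T\xi$ is Gaussian with standard deviation $100\varepsilon$, so its modulus exceeds $6\varepsilon$ with probability at least $19/20$. On that event, success implies $q^Tu<-3\varepsilon$.

*The case $\det U=1$.* Put $f=\nu(4\nu+\operatorname{Re}\lambda)/|\lambda|^2$. We claim that

$$\int_0^{\pi/2}\min\{1,f(\varphi)\}\,d\varphi=O(1/\theta). \tag{19}$$

If $\gamma\le0$, then $\kappa:=\sigma-\gamma\ge\theta\nu/4$, and

$$f\le\frac{80}{\theta^2\sin^2\varphi\cos^2\varphi}+\frac{\nu\eta}{\eta^2\sin^2\varphi+\kappa^2\cos^2\varphi}.$$

The first term, cut off at one, has integral $O(1/\theta)$. The second has integral at most $\pi\nu/(2\kappa)\le2\pi/\theta$.

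If $\gamma>0$, then (17) gives $\eta\ge\theta^2\nu/64$. Therefore $f\le4\tau^2+\tau$ with $\tau=64/(\theta\sin\varphi)^2$, and (19) follows again.

In both cases $\lambda\ne0$ on $(0,\pi/2)$, so $\hat M$ is almost surely invertible. Let

$$p=-\hat M^{-1}g,\qquad X=(4\nu\|p\|^2+p^T\hat Mp)/\varepsilon .$$

Given $U$, the mean of $X$ is $2\cdot10^4\sum_jf(\varphi_j)$. Markov's inequality, the density bound and (19) give

$$\Pr(X>1)\le2\cdot10^4\ \mathbb E\sum_j\min\{1,f(\varphi_j)\}=O(m/\theta).$$

This is at most $1/20$ if $m\le c_0\theta$, for a suitable absolute constant $0<c_0\le1/120$.

When $X\le1$, we have $\|p\|\le r/2$ and $p^T\hat Mp\le\varepsilon$. If $u\in\Omega$, testing the gap at $v=2Qp\in\Omega$ gives

$$\operatorname{gap}_M(u)\ge-q^Tu-2p^T\hat Mp\ge-q^Tu-2\varepsilon .$$

On that event, success implies $q^Tu\ge-3\varepsilon$.

*Conclusion of the proof.* Suppose that the method succeeds with probability at least $2/3$ on every instance. Then the event $q^Tu<-3\varepsilon$ has probability above $1/2$ in the first case and below $1/2$ in the second. This contradicts (18) unless $n\ge m/2$.

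Take the largest even $m\le c_0\theta$, and use $N_r\ge1$ when no positive such $m$ exists. This gives $N_r\ge c\theta$ and completes the proof of Theorem 1. $\square$

## 6. Examples

Throughout this section $0<\varepsilon\le1$. If $M$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_l$, Lemma 2 gives

$$\theta\asymp\min_{0\le k<l}\left\{k+\sqrt{\frac{\lambda_{k+1}+\varepsilon}{\lambda_{l-k}+\varepsilon}}\right\}. \tag{20}$$

If $M$ is skew-symmetric with singular values $\sigma_1\ge\dots\ge\sigma_l$ and $\sigma_{l+1}=0$, then

$$\theta\asymp1+\min_{0\le k\le l}\{k+\sigma_{k+1}/\varepsilon\}. \tag{21}$$

**The two parts of $M$ cannot be treated separately.** Let $T_\delta$ be block diagonal, with each block a plane rotation through the angle $\arccos\delta$. Consider

$$M_1=(I+T_0)\oplus0,\qquad M_2=I\oplus T_0,$$

with summands of equal size. Their symmetric parts have the same spectrum, and so do their skew parts. Nevertheless Lemma 2 gives $\theta\asymp\min\{l,\varepsilon^{-1/2}\}$ for $M_1$ and $\theta\asymp\min\{l,\varepsilon^{-1}\}$ for $M_2$.

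**Both ends of (10) are attained by $N$.** For $M=T_0$ and $l\ge1/\varepsilon$, (11) gives $N\asymp\theta\asymp1/\varepsilon$.

For $M=T_\delta$ with fixed $0<\delta\le1/2$, we have $\theta\le1/\delta$. If $l\ge6m$, Lemma 5 gives a gap of at least $e^{-3\delta m}/(2m)$. Taking $m=\lfloor\ln(1/\varepsilon)/(6\delta)\rfloor$ shows that $N\asymp\theta\ln(1/\varepsilon)$ when $\varepsilon$ is small enough and $l$ is large enough.

**The test matrices of [8].** The first, Murty's matrix, is $\mathbf 1\mathbf 1^T+S$ with $S_{ij}=\operatorname{sign}(j-i)$. It agrees with $S$ on a hyperplane, so the two values of $\theta$ differ by at most one. The skew-circulant matrix $S$ has singular values $|\cot\frac{(2j-1)\pi}{2l}|$, $1\le j\le l$.

The second, Fathi's matrix, is $LL^T$, where $L=(I+W)(I-W)^{-1}$ and $W$ is the lower shift. Substituting $y_i=\sin i\vartheta$ in

$$(I+W)^T(I+W)y=\lambda(I-W)^T(I-W)y$$

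gives $\lambda=\cot^2(\vartheta/2)$ and $\cos l\vartheta=0$. Its eigenvalues are therefore $\cot^2\frac{(2j-1)\pi}{4l}$, $1\le j\le l$.

The third is the skew-symmetric matrix of a transportation problem. With $n$ sources and $n$ destinations, it has $4n-2$ nonzero singular values, all in $[\sqrt n,\sqrt{2n}]$.

Formulas (20), (21) and (11) now give Table 1.

**Table 1.** Projections needed in the worst case over $\Omega$ and $q$

| Matrix | Order of $\theta$ | $N\asymp N_r\asymp\theta$ holds for |
|---|---|---|
| Murty | $\min\{l,\ (l/\varepsilon)^{1/2}\}$ | $\varepsilon\ge1/l$ |
| Fathi | $\min\{l^{2/3},\ l^{1/2}\varepsilon^{-1/4}\}$ | $\varepsilon\ge l^{-2/3}$ |
| Transportation | $\min\{n,\ \sqrt n/\varepsilon\}$ | $\varepsilon\ge n^{-1/2}$ |

For the first two matrices, the bounds based on norms, on extreme eigenvalues or on the dimension are all of order at least $l$.

## 7. Conclusion

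For every positive semi-definite matrix, the number $\theta(M+\varepsilon I)$ determines the worst-case number of projections up to one logarithmic factor. A method can remove $k$ troublesome dimensions at a cost of about $k$ projections, and must then pay the secant of the largest remaining angle. Neither randomization nor further computation with $M$ improves on this by more than a constant factor. He's direction $(\beta I+A^T)e$ supplies all the information needed to attain the upper bounds.

These results count projections in exact arithmetic. Steps 1 and 2 cost more than a step of the original PC method, and we have not tested them numerically. It remains open whether the same bounds can be reached with a fixed number of stored vectors.
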